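# ORTHONORMAL BASES OF RIDGE FUNCTIONS ON PLANAR CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the disk, suitably chosen ridge polynomials form an orthonormal basis of $L_2$. We ask which other domains have an orthonormal basis of ridge functions, and prove that every bounded convex domain $\mathbf D\subset\mathbf R^2$ has one. No smoothness or symmetry is needed. More precisely, let $\mathbf D$ lie in the unit disk, let $X$ be a dense linear subspace of $L_2[-1,1]$, and let $\Omega$ be a set of unit vectors. Then $L_2(\mathbf D)$ has an orthonormal basis of functions $r(\mathbf x\cdot\omega)$, $r\in X$, $\omega\in\Omega$, if and only if $\Omega\cup(-\Omega)$ is dense in the circle. In particular, the basis may consist of ridge polynomials, or of finite sums of parallel unit-impulse neurons. It follows that every bounded convex domain in $\mathbf R^d$, $d\ge3$, has an orthonormal basis of functions of $d-1$ linear forms. We obtain no rates of approximation for these bases.

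**Key words.** ridge functions, orthonormal bases, convex domains, neural networks

**AMS subject classifications.** 41A30, 41A63, 42C05

## 1. Introduction

Let $U_n$ be the Chebyshev polynomials of the second kind. Logan and Shepp [LS] showed that the ridge polynomials

$$U_n\Big(x_1\cos\frac{k\pi}{n+1}+x_2\sin\frac{k\pi}{n+1}\Big),\qquad 0\le k\le n,\quad n=0,1,\dots,\tag{1.1}$$

form an orthogonal basis of $L_2$ on the unit disk. DeVore, Oskolkov, and Petrushev [DOP] built their theory of bivariate neural networks on this basis. Petrushev [P] extended the theory to balls in $\mathbf R^d$ through an integral decomposition with a Parseval identity. In [P, section 3, remark (vi)], the basis (1.1) is traced to the quadrature with equally spaced nodes on the circle.

The approximation theorems of [DOP] and [P] pass to other domains by extension of functions, but orthogonality does not. This suggests a question that we have not found in the literature: *which domains have an orthonormal basis of ridge functions?* Such a basis recovers a function from measurements that are mutually orthogonal and each use a single tomographic projection.

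Our main result (Theorem 5.1) answers the question for all bounded convex domains in the plane, and leaves the univariate space and the directions essentially free. Let $\mathbf D$ be a nonempty open convex subset of the unit disk, let $X$ be a dense linear subspace of $L_2(I)$, $I:=[-1,1]$, and let $\Omega\subset\mathbf S^1$. Then $L_2(\mathbf D)$ has an orthonormal basis

$$\phi_j(\mathbf x)=r_j(\mathbf x\cdot\omega_j),\qquad r_j\in X,\quad\omega_j\in\Omega,\quad j=1,2,\dots,\tag{1.2}$$

if and only if $\Omega\cup(-\Omega)$ is dense in $\mathbf S^1$. For example, a half-disk, a Reuleaux triangle, and an arbitrary convex polygon each have an orthonormal basis of ridge polynomials.

The earlier examples known to us come from symmetry. Ellipses inherit (1.1). Fundamental domains of lattices have bases of exponentials. Adding a half-turn to the lattice gives bases of cosines, for instance on triangles and quadrilaterals.

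Exponentials are ridge functions, and for them the question goes back to Fuglede [F]. There the answer is very restrictive. Among planar convex domains, only parallelograms and centrally symmetric hexagons have an orthogonal basis of exponentials [IKT]. Centrally symmetric convex polygons have Riesz bases of exponentials [DL]. Ortega-Cerdà [OC] and Wan [W] recently proved that disks and triangles have none, and [OC] also excludes every bounded convex domain with $C^2$ boundary. Thus, in the plane, these obstructions disappear when the profiles $r_j$ are free.

Ridgelets do not settle our question. The systems of Candès [C] are redundant frames, and the orthonormal ridgelets of Donoho [D] are not ridge functions.

The difficulty is that orthogonalization destroys the ridge form. A finite orthonormal system of ridge functions can always be enlarged, but the enlargements need not exhaust $L_2(\mathbf D)$. We shall show that one can always add finitely many ridge functions which capture a fixed fraction of a given residual. The fraction depends only on $\mathbf D$.

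The proof has two parts. The first is a Parseval identity for the orthogonal complement of any finite orthonormal ridge system. The second is a construction of ridge functions with prescribed inner products and controlled norms. Both rest on the fact that the inner product of two nonparallel ridge functions is a boundary integral.

Several ideas come from elsewhere. The link between orthogonal bases and extensions of operators is Fuglede's [F]. Forni [Fo] used the partial isometry between the two Cauchy–Riemann operators, together with Fatou's theorem, on translation surfaces. The Hardy space model of a contraction is that of Sz.-Nagy and Foias [NF]; see Clark [Cl] for its unitary perturbations. The random embedding in section 4 is of Johnson–Lindenstrauss type [JL], and the appendix is a length–area argument of the kind used in conformal welding [O].

The paper is organized as follows. Section 2 introduces potentials of ridge functions. Section 3 proves the Parseval identity, and section 4 constructs ridge functions with prescribed inner products. The basis is built in section 5. Section 6 contains applications. The proof of one geometric lemma is deferred to the appendix.

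Constants $c,c_0,c_1,\dots$ are positive and depend only on $\mathbf D$. The value of $c$ may change from line to line.

## 2. Ridge functions and their potentials

Fix a nonempty open convex subset $\mathbf D$ of the unit disk. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathbf D)$ unless another space is evident. We write $W^1:=W^1(L_2(\mathbf D))$, and $W^1_0$ for its subspace of functions with zero trace. Functions are real, except in section 3, Lemma 2.2, and the appendix, where we use the complexified spaces.

Put
$$\omega_\theta:=(\cos\theta,\sin\theta),\qquad \mathcal D_\theta:=-\sin\theta\,\partial_1+\cos\theta\,\partial_2 .$$
Let $R_\theta$ be the space of all functions $r(\mathbf x\cdot\omega_\theta)$ in $L_2(\mathbf D)$, and let $P_\theta$ be the orthogonal projector onto it. By convexity, $g\in R_\theta$ if and only if $\mathcal D_\theta g=0$ in the sense of distributions. Also, $g\perp R_\theta$ if and only if $g$ has integral zero over almost every chord orthogonal to $\omega_\theta$. In particular,

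$$\mathcal D_\theta u\perp R_\theta,\qquad u\in W^1_0.\tag{2.1}$$

The space $R_\theta$ is a univariate $L_2$ space with a bounded weight, the chord length. Hence profiles from any dense subspace of $L_2(I)$ give a dense subspace of $R_\theta$.

The moments
$$\mu_n(f,\theta):=\int_{\mathbf D}f(\mathbf x)(\mathbf x\cdot\omega_\theta)^n\,d\mathbf x,\qquad n=0,1,\dots,$$
depend only on $P_\theta f$ and determine it. So $P_\theta f_1,\dots,P_\theta f_k$ are linearly independent exactly when some $k\times k$ minor of $(\mu_n(f_i,\theta))_{n,i}$ is nonzero. Each minor is a trigonometric polynomial in $\theta$ and depends continuously on the $f_i$. Consequently, independence for all $\theta$ in a compact set is preserved under small $L_2$ perturbations of the $f_i$.

Each $g\in R_\theta$ has a *potential*, that is, a function $u\in W^1$ with $\nabla u=g\,\omega_\theta$. It is obtained by integrating the profile of $g$. On $W^1$ we consider the form
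$$[u,v]:=\int_{\mathbf D}\big(\partial_1u\,\overline{\partial_2v}-\partial_2u\,\overline{\partial_1v}\big)\,d\mathbf x .$$
It vanishes when one argument is in $W^1_0$. For Lipschitz functions, Green's formula gives

$$[u,v]=\int_{\partial\mathbf D}u\,d\bar v .\tag{2.2}$$

If $u,\tilde u$ are potentials of $g\in R_\theta$ and $\tilde g\in R_{\tilde\theta}$, then

$$[u,\tilde u]=\sin(\tilde\theta-\theta)\,\langle g,\tilde g\rangle .\tag{2.3}$$

Call $\theta$ *exceptional* if $\partial\mathbf D$ contains a segment orthogonal to $\omega_\theta$. There are at most countably many exceptional angles.

**Lemma 2.1.** *If $\tilde\theta$ is not exceptional, then $P_\theta R_{\tilde\theta}$ is infinite-dimensional for every $\theta$.*

*Proof.* We may assume $\theta\not\equiv\tilde\theta\pmod\pi$. The two supporting lines orthogonal to $\omega_{\tilde\theta}$ touch $\partial\mathbf D$ at single points. Hence some point of $\partial\mathbf D$ lies on none of the four supporting lines orthogonal to $\omega_\theta$ or $\omega_{\tilde\theta}$. The two lines through this point orthogonal to these vectors cross $\mathbf D$ and leave it at different points.

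On a short boundary arc about the chosen point, both $\mathbf x\cdot\omega_\theta$ and $\mathbf x\cdot\omega_{\tilde\theta}$ are bi-Lipschitz parameters. Lipschitz functions $b,\tilde b$ with compact support in this arc therefore extend to potentials $u,\tilde u$ of elements of $R_\theta,R_{\tilde\theta}$, supported in two thin strips. These strips have no common boundary points of $\mathbf D$ outside the arc. By (2.2), $[u,\tilde u]=\int b\,d\tilde b$. This bilinear form has infinite rank, and (2.3) completes the proof. □

The next lemma is proved in the appendix.

**Lemma 2.2.** *For almost every $\theta$ the following holds: if $w\in W^1$ is complex valued and $\mathcal D_\theta w\perp R_\theta$, then $[w,w]=0$.*

## 3. A Parseval identity for the complement of a ridge system

By a *system* we mean a finite, possibly empty, orthonormal family of real ridge functions $\phi_i\in R_{\vartheta_i}$, $i=1,\dots,k$. We denote its span by $Y$ and put
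$$S_\theta:=R_\theta\cap Y^\perp .$$
Note that $f\perp S_\theta$ if and only if $P_\theta f\in P_\theta Y$. The system is *nondegenerate* if $P_\theta$ is injective on $Y$ for every $\theta$.

Let $u_i$ be a real potential of $\phi_i$, and set
$$\mathcal N:=W^1_0+\operatorname{span}\{1,u_1,\dots,u_k\},\qquad \partial_\pm:=\partial_1\pm i\partial_2 .$$
Direct calculation gives

$$\langle\partial_-u,\partial_-v\rangle-\langle\partial_+u,\partial_+v\rangle=2i[u,v],\qquad e^{-i\theta}\partial_+-e^{i\theta}\partial_-=2i\mathcal D_\theta .\tag{3.1}$$

By (2.3) and orthogonality, the form $[\cdot,\cdot]$ vanishes on $\mathcal N$. Hence $\|\partial_-u\|=\|\partial_+u\|=\|\nabla u\|$ on $\mathcal N$. By Poincaré's inequality the spaces $\partial_\pm\mathcal N$ are closed. Let
$$A:=(\partial_-\mathcal N)^\perp,\qquad A_*:=(\partial_+\mathcal N)^\perp,$$
and let $Q,Q_*$ be the orthogonal projectors onto these spaces. The elements of $A$ are holomorphic, and $A_*=\bar A$.

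We define a partial isometry $V$ on $L_2(\mathbf D)$ by
$$V\partial_-u:=\partial_+u\quad(u\in\mathcal N),\qquad V:=0\ \text{ on }A .$$
Then $V^*V=\mathrm{Id}-Q$, $VV^*=\mathrm{Id}-Q_*$, and $\overline{Vf}=V^*\bar f$.

For functions $g_j\in R_{\theta_j}$, $j=1,\dots,M$, put
$$\Gamma(g):=\big(\sin(\theta_j-\theta_i)\langle g_i,g_j\rangle\big)_{i,j=1}^M .$$
We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ for the trace and Frobenius norms of a matrix. For vectors in any Hilbert space,

$$\big\|(\langle a_i,b_j\rangle)_{i,j}\big\|_{\rm tr}\le\Big(\sum\|a_i\|^2\Big)^{1/2}\Big(\sum\|b_j\|^2\Big)^{1/2}.\tag{3.2}$$

**Theorem 3.1.** *For every system the following statements hold.*

(a) *If $g_j\in S_{\theta_j}$, then $\|\Gamma(g)\|_{\rm tr}\le\sum_j\|Qg_j\|^2$.*

(b) *There is a finite-dimensional space $Z\supset Y$, with orthogonal projector $P_Z$, such that for all $f\in L_2(\mathbf D)$*

$$\|f\|^2=\|P_Zf\|^2+\frac1\pi\int_0^\pi q_f(\theta)^2\,d\theta,\tag{3.3}$$

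*where*
$$q_f(\theta):=\sup\{|\langle f,g\rangle|:\ g\in S_\theta,\ \|Qg\|\le1\}.$$
*For real $f$, the supremum may be taken over real $g$.*

(c) *The space $Z\ominus Y$ has an orthonormal basis of real ridge functions, and adjoining them to the system does not change $Z$.*

(d) *If the system is nondegenerate, then $Z=Y$.*

Two remarks may help to place this theorem.

(i) For the empty system, $A$ is the Bergman space of $\mathbf D$ and $Z=\{0\}$. On the disk, the normalized ridge polynomials (1.1) of degree $n$ satisfy $\|Qg\|^2=1/(n+1)$, and (3.3) becomes the planar case of the Parseval identity [P, (3.9)].

(ii) The constants in (a) and (b) do not depend on the system. This is what prevents the construction in section 5 from stalling.

*Proof of Theorem 3.1.* Throughout the proof, $\zeta:=e^{2i\theta}$.

*Step 1: proof of* (a). Let $g\in S_\theta$ have potential $u$, so that $\partial_\pm u=e^{\pm i\theta}g$. By (2.3), $[u,v]=0$ for all $v\in\mathcal N$. By (3.1), this says that $\langle g,\partial_-v\rangle=\zeta\langle g,V\partial_-v\rangle$. Therefore,

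$$(\mathrm{Id}-Q)g=\zeta V^*g .\tag{3.4}$$

Take the inner product of (3.4) with the same identity for $\tilde g\in S_{\tilde\theta}$, and use $VV^*=\mathrm{Id}-Q_*$. We get
$$2i\sin(\tilde\theta-\theta)\langle g,\tilde g\rangle=\langle e^{-i\theta}Qg,e^{-i\tilde\theta}Q\tilde g\rangle-\langle e^{i\theta}Q_*g,e^{i\tilde\theta}Q_*\tilde g\rangle .$$
In particular,

$$\|Qg\|=\|Q_*g\|=\|Q\bar g\|,\qquad g\in S_\theta .\tag{3.5}$$

Now (a) follows from (3.2). By (3.5), we also have $\|Q\operatorname{Re}g\|\le\|Qg\|$. After multiplying $g$ by a unimodular constant, this gives the last assertion of (b).

*Step 2: for almost every $\theta$, $QS_\theta$ is dense in $A$ and $Q_*S_\theta$ is dense in $A_*$.* Let $\theta$ be as in Lemma 2.2 and different from all $\vartheta_i$ modulo $\pi$. Suppose that $y\in A$ and $y\perp S_\theta$.

Choose a holomorphic $G\in W^1$ with $\partial_-G=y$. By (3.1),
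$$[G,v]=0\quad(v\in\mathcal N),\qquad 2i[G,G]=\|y\|^2,\qquad \mathcal D_\theta G=\tfrac i2e^{i\theta}y .$$
We have $P_\theta y\in P_\theta Y$ and $\mathcal D_\theta u_i=\sin(\vartheta_i-\theta)\phi_i$. Hence there is $u\in\operatorname{span}\{u_i\}$ with $\mathcal D_\theta(G-u)\perp R_\theta$. Lemma 2.2 gives
$$0=[G-u,G-u]=[G,G],$$
so $y=0$. The statement for $A_*$ follows by conjugation.

*Step 3: a Hardy space identity.* Put
$$F(z):=\sum_{n\ge0}z^nQV^nf,\qquad |z|<1 .$$
Since $\|QV^nf\|^2=\|V^nf\|^2-\|V^{n+1}f\|^2$, this is an $A$-valued $H^2$ function with squared norm $\|f\|^2-\lim\|V^nf\|^2$. It has radial limits in norm almost everywhere.

For $g\in S_\theta$ and $0<\rho<1$, (3.4) gives, with $T:=\zeta V^*$,
$$\langle F(\rho\bar\zeta),Qg\rangle=\langle f,(\mathrm{Id}-\rho T)^{-1}(\mathrm{Id}-T)g\rangle .$$
Eigenspaces of a contraction for distinct unimodular eigenvalues are orthogonal. So $\ker(\mathrm{Id}-T)=\{0\}$ for all but countably many $\zeta$. For these $\zeta$, the mean ergodic theorem for Abel means shows that the right side tends to $\langle f,g\rangle$ as $\rho\to1$.

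By Step 2, $q_f(\theta)=\|F(\bar\zeta)\|$ almost everywhere. Hence

$$\frac1\pi\int_0^\pi q_f(\theta)^2\,d\theta=\|f\|^2-\lim_{n\to\infty}\|V^nf\|^2 .\tag{3.6}$$

*Step 4: identification of the limit.* If $f\in A_*$, then $\langle f,g\rangle=\langle f,Q_*g\rangle$. By (3.5) and Step 2, $q_f=\|f\|$ almost everywhere, and (3.6) gives $V^nf\to0$.

Consequently, $V^n\to0$ strongly on the closed span of the spaces $V^mA_*$, $m\ge0$. The orthogonal complement of this span is
$$Z:=\{f:\ Q_*V^{*n}f=0\ \text{ for all }n\ge0\}.$$
By conjugation,
$$\bar Z=\{f:\ QV^nf=0\ \text{ for all }n\ge0\},$$
and $V^{*n}\to0$ strongly on $\bar Z^\perp$.

For $f\in Z$ we have $f=V^nV^{*n}f$. So for $g\in\bar Z^\perp$,
$$\langle f,g\rangle=\langle V^{*n}f,V^{*n}g\rangle\to0 .$$
Thus $Z\subset\bar Z$, and hence $Z=\bar Z$. It follows that $Z$ is invariant under $V$ and $V^*$, that $V$ is unitary on $Z$, and that $\lim\|V^nf\|=\|P_Zf\|$. This proves (3.3). Since $V\phi_i=e^{2i\vartheta_i}\phi_i$, we have $Y\subset Z$.

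*Step 5: $Z$ is finite-dimensional.* Let $\nu:=\max_\theta\dim P_\theta Y$. Choose $N$ so that the matrix $(\mu_n(\phi_i,\theta))_{n\le N,\,i\le k}$ has rank $\nu$ for one value of $\theta$. It then has rank $\nu$ for almost every $\theta$. For such $\theta$, the moments of order at most $N$ determine the elements of $P_\theta Y$.

Suppose that $f\in Z$ is orthogonal to all polynomials of degree at most $N$. By (3.3), $q_f=0$ almost everywhere, so $P_\theta f\in P_\theta Y$ for almost every $\theta$. Hence $P_\theta f=0$ for almost every $\theta$. All moments of $f$ then vanish identically, so $f$ is orthogonal to every polynomial, and $f=0$. Thus $\dim Z\le(N+1)(N+2)/2$.

*Step 6: proof of* (c) *and* (d). The space $Z\ominus Y$ is an orthogonal sum of eigenspaces of $V$. Each of them is closed under conjugation, because $\overline{Vf}=V^*\bar f$.

Let $g\in Z\ominus Y$ satisfy $Vg=e^{2i\theta}g$. Then $g=\partial_-u$ with $u\in\mathcal N$, and $\mathcal D_\theta u=0$ by (3.1). Hence $g\in R_\theta$, and $e^{i\theta}u\in\mathcal N$ is a potential of $g$. Adjoining such functions changes neither $\mathcal N$ nor $V$. This proves (c).

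Write $u=u_0+\sum a_iu_i+\text{const}$ with $u_0\in W^1_0$. Then
$$\mathcal D_\theta u_0=-\sum a_i\sin(\vartheta_i-\theta)\phi_i\in Y ,$$
and $P_\theta$ annihilates this function by (2.1). If the system is nondegenerate, then $\mathcal D_\theta u_0=0$, so $u_0=0$. Therefore $g\in Y$, and so $g=0$. This proves (d). □

## 4. Ridge functions with prescribed inner products

In this section we show that the off-diagonal entries of a Gram matrix of ridge functions with nearby directions can be prescribed freely. What matters is that, for $M$ evenly spaced directions, the cost is only of order $M$ times a trace norm.

**Theorem 4.1.** *There is $\tau>0$, depending only on $\mathbf D$, with the following property. Let $\theta_1,\dots,\theta_M$ lie in an interval of length $\tau$, with $|\theta_i-\theta_j|\ge\delta>0$ for $i\ne j$. Let $\Psi\subset L_2(\mathbf D)$ be a subspace of dimension at most $m$, and let $E$ be a real antisymmetric $M\times M$ matrix. Then there are $h_j\in R_{\theta_j}\cap\Psi^\perp$ such that*

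$$\Gamma(h)=E,\qquad \sum_{j=1}^M\|h_j\|^2\le c\,(M+m+\delta^{-1})\,\|E\|_{\rm tr}.\tag{4.1}$$

We first solve the problem approximately.

**Lemma 4.1.** *Under the same assumptions, for every integer $n\ge c_1/\delta$ there are $h_j\in R_{\theta_j}\cap\Psi^\perp$ such that*
$$\|\Gamma(h)-E\|_{\rm tr}\le c\sqrt{\frac{M+m}{n}}\;\|E\|_{\rm tr},\qquad \sum_{j}\|h_j\|^2\le c\,n\,\|E\|_{\rm tr}.$$

*Proof. Step 1: strips issuing from a boundary arc.* Fix a disk of radius $\varrho$ in $\mathbf D$ and move its center to the origin. Put $\tau:=2\arctan(\varrho/32)$, and rotate so that $|\tan\theta_j|\le\varrho/32$ for all $j$.

Over $|s|\le\varrho/2$, the boundary consists of an upper graph $(s,\beta(s))$ and a lower graph $(s,\alpha(s))$. By convexity, $\alpha$ and $\beta$ have Lipschitz constants at most $4/\varrho$ there. Also $\varrho/2\le\beta\le2$ and $\varrho/2\le-\alpha\le2$.

The maps $s\mapsto s+\beta(s)\tan\theta_j$ and $s\mapsto s+\alpha(s)\tan\theta_j$ have slopes in $[7/8,9/8]$ and move points by at most $\varrho/16$. Hence, for $|s|\le\varrho/4$, the chord through $(s,\beta(s))$ orthogonal to $\omega_{\theta_j}$ ends on the lower graph, at an abscissa $\gamma_j(s)$. The maps $\gamma_j$ are increasing, with slopes in $[1/2,2]$, and
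$$\tan\theta_j=\frac{\gamma_j(s)-s}{\beta(s)-\alpha(\gamma_j(s))}.$$
The right side is a Lipschitz function of $s$ and $\gamma_j(s)$. Therefore,

$$\gamma_i(s)=\gamma_j(\tilde s)\quad\Longrightarrow\quad|\theta_i-\theta_j|\le c\,|s-\tilde s| .\tag{4.2}$$

Divide $[-\varrho/4,\varrho/4]$ into $n$ equal intervals $I_\nu$. Fix real $b_1,b_2\in C^1_c(0,1)$ with $\int b_1\,db_2=-1$. For $y=(y_\nu)\in(\mathbf R^2)^n$, let $b_y$ be the function which on $I_\nu$ equals $y_{\nu,1}b_1+y_{\nu,2}b_2$, composed with the increasing affine map of $I_\nu$ onto $[0,1]$. Then
$$\|b_y\|_{L_2(\mathbf R)}\le cn^{-1/2}|y|,\qquad \|b_y'\|_{L_2(\mathbf R)}\le cn^{1/2}|y|,$$
and
$$-\int b_y\,db_z=\sum_\nu y_\nu\wedge z_\nu,\qquad\text{where } y_\nu\wedge z_\nu:=y_{\nu,1}z_{\nu,2}-y_{\nu,2}z_{\nu,1}.$$

Let $T_jy\in R_{\theta_j}$ be the function whose potential equals $b_y$ on the upper graph over $[-\varrho/4,\varrho/4]$ and vanishes off the chords issuing from this arc. Then

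$$\|T_jy\|^2\le c\,n\,|y|^2 .\tag{4.3}$$

On the lower graph the potential equals $b_y\circ\gamma_j^{-1}$, extended by zero. By (2.2) and (2.3), for all $i,j$,

$$\sin(\theta_j-\theta_i)\langle T_iy,T_jz\rangle=\sum_\nu y_\nu\wedge z_\nu+\int_{\mathbf R}B_iy\;\tilde B_jz\,ds,\tag{4.4}$$

where
$$B_iy:=n^{1/2}\,b_y\circ\gamma_i^{-1},\qquad \tilde B_jz:=n^{-1/2}\,(b_z\circ\gamma_j^{-1})' .$$
The operators $B_i,\tilde B_j:\mathbf R^{2n}\to L_2(\mathbf R)$ have norms at most $c$.

Write the integral in (4.4) as $\sum_{\nu,\nu'}y_\nu^{\top}K_{ij}^{\nu\nu'}z_{\nu'}$, with $2\times2$ blocks $K_{ij}^{\nu\nu'}$. The matrix $K_{ij}$ has size $2n$ and operator norm at most $c$. If $c_1$ is large enough, (4.2) shows that $\gamma_i(I_\nu)$ and $\gamma_j(I_\nu)$ are disjoint for $i\ne j$. Thus

$$\|K_{ij}\|_F^2\le c\,n,\qquad K_{ij}^{\nu\nu}=0\quad(i\ne j).\tag{4.5}$$

*Step 2: random coefficients.* By the normal form of an antisymmetric matrix, there are vectors $\mathbf p_j,\mathbf q_j\in\mathbf R^M$ with
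$$E_{ij}=\mathbf p_i\cdot\mathbf q_j-\mathbf q_i\cdot\mathbf p_j,\qquad \sum_ja_j^2=\|E\|_{\rm tr},\qquad a_j^2:=|\mathbf p_j|^2+|\mathbf q_j|^2 .$$
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbf R^M$. Define $y^j\in(\mathbf R^2)^n$ by
$$y^j_\nu:=n^{-1/2}(\mathbf p_j\cdot\xi_\nu,\ \mathbf q_j\cdot\xi_\nu).$$
Then $\mathbb E|y^j|^2=a_j^2$, and the covariance matrix of $y^j$ has norm at most $a_j^2/n$.

Take $i\ne j$ and put $y=y^i$, $z=y^j$ in (4.4). The first sum on the right has independent terms, mean $E_{ij}$, and variance at most $3a_i^2a_j^2/n$.

By (4.5), the integral contains only terms with $\nu\ne\nu'$. These have mean zero, and the term $(\nu,\nu')$ is uncorrelated with all the others except $(\nu',\nu)$. So the second moment of the integral is at most
$$2a_i^2a_j^2n^{-2}\|K_{ij}\|_F^2\le c\,a_i^2a_j^2/n .$$

Let $g_j:=T_jy^j$. Both $\Gamma(g)$ and $E$ have zero diagonal. Summing over $i\ne j$ gives $\mathbb E\|\Gamma(g)-E\|_F^2\le c\|E\|_{\rm tr}^2/n$, and hence

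$$\mathbb E\|\Gamma(g)-E\|_{\rm tr}\le c\sqrt{M/n}\;\|E\|_{\rm tr}.\tag{4.6}$$

*Step 3: orthogonality to $\Psi$.* Let $\Pi_j$ be the orthogonal projector of $\mathbf R^{2n}$ onto $T_j^*\Psi$, and put
$$h_j:=T_j(y^j-\Pi_jy^j).$$
Then $h_j\perp\Psi$. Since $\Pi_j$ has rank at most $m$, we have $\mathbb E|\Pi_jy^j|^2\le ma_j^2/n$.

The right side of (4.4) is an inner product of the images of $y$ and $z$ under uniformly bounded operators, which depend only on $i$ and only on $j$, respectively. So (3.2) gives
$$\|\Gamma(h)-\Gamma(g)\|_{\rm tr}\le c\Big(\sum_j|y^j|^2\Big)^{1/2}\Big(\sum_j|\Pi_jy^j|^2\Big)^{1/2}.$$
The expectation of the right side is at most $c\sqrt{m/n}\,\|E\|_{\rm tr}$. Also, $\mathbb E\sum\|h_j\|^2\le cn\|E\|_{\rm tr}$ by (4.3). These estimates, (4.6), and Markov's inequality give an outcome for which both assertions of the lemma hold. □

*Proof of Theorem 4.1.* Choose $n\le c(M+m+\delta^{-1})$ so large that Lemma 4.1, with $m+M$ in place of $m$, gives an error of at most $\frac12\|E\|_{\rm tr}$.

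Start with $H^0_j:=0$. Given $H^l=(H^l_1,\dots,H^l_M)$, apply the lemma to the antisymmetric matrix $E-\Gamma(H^l)$ and the space $\Psi+\operatorname{span}\{H^l_1,\dots,H^l_M\}$. Call the result $h^l$, and put $H^{l+1}:=H^l+h^l$.

Every $h^l_j$ is orthogonal to every $H^l_i$, so $\Gamma(H^{l+1})=\Gamma(H^l)+\Gamma(h^l)$. By induction,
$$\|E-\Gamma(H^l)\|_{\rm tr}\le2^{-l}\|E\|_{\rm tr},\qquad \sum_j\|h^l_j\|^2\le c\,n\,2^{-l}\|E\|_{\rm tr}.$$
The limits $h_j:=\lim_lH^l_j$ exist, lie in $R_{\theta_j}\cap\Psi^\perp$, and satisfy (4.1). □

## 5. Construction of the basis

We can now prove the main result.

**Theorem 5.1.** *Let $\mathbf D$ be a nonempty open convex subset of the unit disk in $\mathbf R^2$. Let $X$ be a dense linear subspace of the real space $L_2(I)$, and let $\Omega\subset\mathbf S^1$. Then $L_2(\mathbf D)$ has an orthonormal basis of the form (1.2) if and only if $\Omega\cup(-\Omega)$ is dense in $\mathbf S^1$.*

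We need two lemmas. The first captures a fixed fraction of a residual.

**Lemma 5.1.** *There is $c_0>0$, depending only on $\mathbf D$, with the following property. Suppose that a system satisfies $Z=Y$, and let $f\perp Y$, $f\ne0$. Then there are finitely many orthonormal functions $\psi_j\in S_{\theta_j}$, with the $\theta_j$ not exceptional and distinct modulo $\pi$, such that*
$$\sum_j\langle f,\psi_j\rangle^2\ge c_0\|f\|^2 .$$

*Proof.* Divide $[0,\pi)$ into $\lceil\pi/\tau\rceil$ equal intervals. By (3.3), the mean of $q_f^2$ over one of them, say $J$, is at least $\|f\|^2$.

For $K>0$ put
$$q_{f,K}(\theta):=\max\{\langle f,g\rangle:\ g\in S_\theta,\ \|Qg\|\le1,\ \|g\|\le K\}.$$
By weak compactness, the maximum is attained and $q_{f,K}$ is upper semicontinuous. Here we use that the relations $\mathcal D_{\theta_n}g_n=0$ pass to weak limits when $\theta_n$ converges. Since $q_{f,K}$ increases to $q_f$, we can fix $K$ so that the mean of $q_{f,K}^2$ over $J$ exceeds $\|f\|^2/2$.

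Take an integer $M\ge\max(K^2,k+1)$, where $k=\dim Y$. Averaging over translations, we find nonexceptional angles $\theta_1,\dots,\theta_M\in J$, equally spaced with step $|J|/M$, such that
$$\Sigma:=\sum_jq_j^2\ge\tfrac12M\|f\|^2,\qquad q_j:=q_{f,K}(\theta_j).$$
Multiplying the maximizers by $q_j$, we obtain $g_j\in S_{\theta_j}$ with
$$\langle f,g_j\rangle=q_j^2,\qquad\|Qg_j\|\le q_j,\qquad\|g_j\|\le Kq_j .$$
By Theorem 3.1(a), $\|\Gamma(g)\|_{\rm tr}\le\Sigma$.

Apply Theorem 4.1 with
$$E:=-\Gamma(g),\qquad\Psi:=Y+\operatorname{span}\{f,g_1,\dots,g_M\},\qquad m:=2M,\qquad\delta:=|J|/M .$$
The functions $G_j:=g_j+h_j$ lie in $S_{\theta_j}$ and satisfy $\Gamma(G)=\Gamma(g)+\Gamma(h)=0$. So they are pairwise orthogonal. Moreover,
$$\sum_j\langle f,G_j\rangle=\Sigma,\qquad \sum_j\|G_j\|^2\le K^2\Sigma+cM\Sigma\le cM\Sigma .$$

Let the $\psi_j$ be the normalizations of the nonzero $G_j$. By the Cauchy–Schwarz inequality,
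$$\sum_j\langle f,\psi_j\rangle^2\ge\frac{\Sigma^2}{cM\Sigma}\ge\frac{\|f\|^2}{2c}.\qquad\square$$

The second lemma adjusts the profiles and directions while keeping exact orthogonality.

**Lemma 5.2.** *Let $X$ be as in Theorem 5.1, and let $\Omega\cup(-\Omega)$ be dense. Let $\phi_1,\dots,\phi_k$ be a nondegenerate system. Let $\psi_j\in S_{\theta_j}$, $j=1,\dots,M$, be orthonormal, with the $\theta_j$ not exceptional and distinct modulo $\pi$. Then arbitrarily close to the $\psi_j$ there are functions $\tilde\psi_j=r_j(\mathbf x\cdot\omega_j)$, $r_j\in X$, $\omega_j\in\Omega$, such that $\phi_1,\dots,\phi_k,\tilde\psi_1,\dots,\tilde\psi_M$ is a nondegenerate system.*

*Proof.* It suffices to keep the functions orthogonal, since they can be normalized at the end.

*Step 1: nondegeneracy.* We perturb the $\psi_j$ one at a time. Suppose that every $P_\theta$ is injective on $Y':=Y+\operatorname{span}\{\psi_i:i<j\}$. Let $\mathcal W$ be the subspace of $S_{\theta_j}$ orthogonal to all $\psi_i$, $i\ne j$. It has finite codimension in $R_{\theta_j}$.

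Fix $\theta$. By Lemma 2.1, there are $g_1,g_2\in\mathcal W$ such that the images under $P_\theta$ of $g_1$, $g_2$, and a basis of $Y'$ are linearly independent. Some maximal minor of the moment matrix of these functions is then nonzero on a closed interval $J$ about $\theta$.

For given $\psi\in\mathcal W$, consider the relation
$$P_\vartheta(\psi+a_1g_1+a_2g_2)\in P_\vartheta Y',\qquad\vartheta\in J .$$
By Cramer's rule, it forces $(a_1,a_2)$ to lie on a smooth curve parametrized by $\vartheta$. This curve has measure zero in $\mathbf R^2$. Hence the set of $\psi\in\mathcal W$ with $P_\vartheta\psi\notin P_\vartheta Y'$ for all $\vartheta\in J$ is dense in $\mathcal W$. It is also open, by section 2.

Finitely many intervals $J$ cover $[0,\pi]$. So an arbitrarily small perturbation of $\psi_j$ within $\mathcal W$ makes every $P_\theta$ injective on $Y'+\mathbf R\psi_j$.

We may thus assume that the enlarged family is nondegenerate. This property survives further small perturbations.

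*Step 2: approximation within $Y^\perp$.* Let $g\in S_\theta$ and $\varepsilon>0$. We claim that for all $\theta'$ close enough to $\theta$ there is $g'\in S_{\theta'}$ with $\|g-g'\|<\varepsilon$.

Since $P_\theta$ is injective on $Y$, there are univariate polynomials $\pi_1,\dots,\pi_k$ for which the matrix $(\langle\pi_l(\mathbf x\cdot\omega_\theta),\phi_i\rangle)_{l,i}$ is invertible. Approximate $g$ closely by a ridge polynomial $r(\mathbf x\cdot\omega_\theta)$. For $\theta'$ near $\theta$, small coefficients $a_l$ make $(r-\sum a_l\pi_l)(\mathbf x\cdot\omega_{\theta'})$ orthogonal to $Y$. This proves the claim.

We can choose $\theta'$ so that one of the vectors $\pm\omega_{\theta'}$, say $\omega$, is in $\Omega$. A dense linear subspace has dense intersection with every closed subspace of finite codimension. So $g'$ can be taken in the form $r(\mathbf x\cdot\omega)$ with $r\in X$.

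*Step 3: restoring orthogonality.* By Lemma 2.1, we can choose, successively for all pairs $i<j$, functions $v_{ij}\in S_{\theta_i}$ and $w_{ij}\in S_{\theta_j}$ with $\langle v_{ij},w_{ij}\rangle=1$. We take both of them orthogonal to all the $\psi_l$ and to all functions chosen for earlier pairs.

Fix a small $\eta>0$. For $t=(t_{ij})_{i<j}$ put
$$\psi_j(t):=\psi_j+\eta\sum_{l>j}v_{jl}+\sum_{i<j}t_{ij}w_{ij}.$$
Then $\langle\psi_i(t),\psi_j(t)\rangle=\eta\,t_{ij}$ for $i<j$. So the equations
$$\langle\psi_i(t),\psi_j(t)\rangle=0,\qquad i<j,$$
have the solution $t=0$, with invertible Jacobian.

Now use Step 2 to replace the finitely many functions occurring in $\psi_j(t)$ by close approximations from $Y^\perp$, with profiles in $X$ and a common direction $\omega_j\in\Omega$. The coefficients of the polynomial equations above change arbitrarily little. By the implicit function theorem, the new equations have a solution $t$ near $0$. The corresponding functions are the required $\tilde\psi_j$. □

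*Proof of Theorem 5.1.* Suppose that $\Omega\cup(-\Omega)$ is dense. Let $f_1,f_2,\dots$ be a sequence in which each element of a countable dense subset of $L_2(\mathbf D)$ occurs infinitely often. Start with the empty system, which is nondegenerate, and put $Y_0:=\{0\}$.

Suppose that a nondegenerate system of the form (1.2) with span $Y_{l-1}$ has been constructed. Let $f$ be the component of $f_l$ orthogonal to $Y_{l-1}$. If $f=0$, put $Y_l:=Y_{l-1}$. Otherwise, apply Theorem 3.1(d) and Lemmas 5.1 and 5.2. We obtain a larger nondegenerate system of the form (1.2), whose span $Y_l$ satisfies
$$\operatorname{dist}(f_l,Y_l)^2\le(1-c_0/2)\operatorname{dist}(f_l,Y_{l-1})^2 .$$
The union of these systems is orthonormal, and its closed span contains every $f_l$. It is therefore an orthonormal basis.

Conversely, let $\phi_j\in R_{\theta_j}$ be an orthonormal basis whose directions and their opposites omit an open arc. After a rotation, $|\sin\theta_j|\ge\varepsilon>0$ for all $j$. By (2.1), for $u\in W^1_0$,
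$$\sin\theta_j\,\langle\partial_1u,\phi_j\rangle=\cos\theta_j\,\langle\partial_2u,\phi_j\rangle .$$
Parseval's identity gives $\varepsilon\|\partial_1u\|\le\|\partial_2u\|$. This fails for $u=\chi(\mathbf x)\cos Nx_1$, with $0\ne\chi\in C_c^\infty(\mathbf D)$ and $N$ large. □

## 6. Examples and further remarks

Every bounded convex planar domain can be scaled into the unit disk. Different choices of $X$ then give the following.

**Corollary 6.1.** *Let $\mathbf D\subset\mathbf R^2$ be a bounded convex domain. Then $L_2(\mathbf D)$ has an orthonormal basis of ridge polynomials. If $\sigma$ is continuous and not a polynomial, or if $\sigma=\chi_{[0,\infty)}$, then $L_2(\mathbf D)$ also has an orthonormal basis of functions*
$$\phi_j(\mathbf x)=\sum_{l=1}^{n_j}c_{jl}\,\sigma(a_{jl}\,\mathbf x\cdot\omega_j+b_{jl}),\qquad n_j<\infty .$$

*Proof.* Take for $X$ the polynomials, or the span of the functions $\sigma(at+b)$. For continuous nonpolynomial $\sigma$, this span is dense by [LLPS]. For $\sigma=\chi_{[0,\infty)}$, it contains all step functions. □

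If we give up control of profiles and directions, the construction can start from any system.

**Corollary 6.2.** *On a bounded convex planar domain, every finite orthonormal family of real ridge functions extends to an orthonormal basis of ridge functions.*

*Proof.* Repeat the construction in Theorem 5.1 without Lemma 5.2. Before each use of Lemma 5.1, enlarge the system by Theorem 3.1(c) so that $Z=Y$. □

The freedom to prescribe the directions gives a result in every dimension.

**Corollary 6.3.** *Let $\mathbf K\subset\mathbf R^d$, $d\ge3$, be a bounded convex domain. Write $\mathbf x=(\mathbf x',\mathbf z)\in\mathbf R^2\times\mathbf R^{d-2}$. Then $L_2(\mathbf K)$ has an orthonormal basis of functions of the form $g(\mathbf x'\cdot\omega,\mathbf z)$, $\omega\in\mathbf S^1$.*

*Proof.* Fix a countable dense set $\Omega\subset\mathbf S^1$. By Theorem 5.1, each nonempty slice $\mathbf D_{\mathbf z}$ has an orthonormal basis $r_j(\mathbf x'\cdot\omega_j)$ with polynomial profiles and $\omega_j\in\Omega$.

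Sequences $(r_j,\omega_j)_j$ form a standard Borel space. Orthonormality on $\mathbf D_{\mathbf z}$, together with Parseval's identity for every monomial, is a Borel condition on $\mathbf z$ and the sequence, and it characterizes orthonormal bases. By the Jankov–von Neumann theorem [K, Theorem 18.1], a Borel relation with nonempty sections has a Lebesgue measurable selection. We obtain a measurable choice $\mathbf z\mapsto(r_j^{\mathbf z},\omega_j^{\mathbf z})_j$.

For each $j$ and each $\omega\in\Omega$, choose an orthonormal basis $\{e_m\}$ of $L_2$ on the set $\{\mathbf z:\omega_j^{\mathbf z}=\omega\}$, extended by zero. By Fubini's theorem, the functions $e_m(\mathbf z)\,r_j^{\mathbf z}(\mathbf x'\cdot\omega)$, over all $j,\omega,m$, form an orthonormal basis of $L_2(\mathbf K)$. □

Our proof gives no bound on the number of functions added at each stage, because the constant $K$ in Lemma 5.1 is not controlled. We do not know whether every planar convex domain has an orthonormal ridge basis whose first $N$ elements approximate $W^s(L_2(\mathbf D))$ with the optimal order $N^{-s/2}$, as (1.1) does on the disk. We also do not know which nonconvex planar domains have an orthonormal basis of ridge functions.

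## 7. Appendix

**A1. Proof of Lemma 2.2.** Let $t=\mathbf x\cdot\omega_\theta$, and let $s$ be the coordinate along the chords, so that
$$\mathbf D=\{(t,s):\ a<t<b,\ \alpha(t)<s<\beta(t)\}.$$
Call $w\in W^1$ *balanced* if its trace satisfies $w(t,\alpha(t))=w(t,\beta(t))$ for almost every $t$. This is equivalent to $\mathcal D_\theta w\perp R_\theta$.

*Step 1: reduction to cut-off functions.* Suppose first that $w$ is balanced and vanishes for $t$ near $a$ and near $b$. The reflection
$$(t,s)\mapsto(t,\alpha(t)+\beta(t)-s)$$
has Jacobian $-1$ and is bi-Lipschitz away from $t=a,b$. The composition $w^\sharp$ of $w$ with this map is in $W^1$ and has the same trace as $w$. Hence
$$[w,w]=[w^\sharp,w^\sharp]=-[w,w],$$
and so $[w,w]=0$.

Truncation of the real and imaginary parts preserves balance and converges in $W^1$. So it remains to treat bounded balanced $w$. It suffices to find balanced Lipschitz functions $0\le\chi_n\le1$, each vanishing for $t$ near $a$ and near $b$, such that
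$$\chi_n\to1\ \text{ in }\mathbf D,\qquad\|\nabla\chi_n\|\to0 .$$
Then $\chi_nw\to w$ in $W^1$, and the lemma follows.

We construct such functions for the end $t=a$, for almost every $\theta$. The other end corresponds to $\theta+\pi$, and the two cut-offs are multiplied.

*Step 2: an estimate for caps.* Let $\lambda$ be arc length on $\partial\mathbf D$. Let $\kappa$ be the curvature measure, that is, the image of Lebesgue measure on $[0,2\pi)$ under the map sending $\theta$ to the minimizer of $\mathbf x\cdot\omega_\theta$ on $\overline{\mathbf D}$. Put
$$C(\theta,h):=\{\mathbf x\in\partial\mathbf D:\ \mathbf x\cdot\omega_\theta\le a+h\},\qquad \rho(\theta,h):=\lambda(C(\theta,h))\,\kappa(C(\theta,h)).$$
The function $\rho$ is positive and nondecreasing in $h>0$.

If $\mathbf x,\mathbf y\in C(\theta,h)$, then $|(\mathbf x-\mathbf y)\cdot\omega_\theta|\le h$. For fixed $\mathbf x,\mathbf y$, this holds on a set of $\theta$ of measure at most $2\pi\min(1,h/|\mathbf x-\mathbf y|)$. By convexity, the part of $\partial\mathbf D$ in a disk of radius $r$ has length at most $2\pi r$. Fubini's theorem therefore gives
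$$\int_0^{2\pi}\rho(\theta,h)\,d\theta\le c\,h\log(1/h),\qquad0<h\le1/2 .$$

Put
$$L_\varepsilon:=\int_\varepsilon^{1/2}\frac{dh}{h\log(1/h)},\qquad N_\varepsilon(\theta):=\int_\varepsilon^{1/2}\frac{\rho(\theta,h)\,dh}{h^2\log^2(1/h)} .$$
Then $L_\varepsilon\to\infty$ as $\varepsilon\to0$, and $\int N_\varepsilon\,d\theta\le cL_\varepsilon$. By Fatou's lemma, $\liminf N_\varepsilon(\theta)/L_\varepsilon<\infty$ for almost every $\theta$. By the Cauchy–Schwarz inequality,
$$L_\varepsilon^2\le N_\varepsilon(\theta)\int_\varepsilon^{1/2}\frac{dh}{\rho(\theta,h)} .$$
Hence, for almost every $\theta$,

$$\int_0^\delta\frac{dh}{\rho(\theta,h)}=\infty\qquad\text{for every }\delta>0 .\tag{7.1}$$

*Step 3: the cut-offs.* Fix $\theta$ satisfying (7.1). Discard the countably many $\theta$ for which the line $t=a$ contains a boundary segment or is a one-sided tangent at a corner. The line then touches $\overline{\mathbf D}$ at a single point, which we take as the origin.

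Write $\ell(t):=\beta(t)-\alpha(t)$. Let $\eta$ be a nondecreasing Lipschitz function which vanishes near $0$ and equals $1$ on $[\delta,\infty)$, where $\delta$ is small. In this step, $C$ denotes a constant that may depend on $\theta$.

If the origin is a corner, then $\ell(t)\le Ct$. The function $\chi:=\eta(t)$ is balanced, and

$$\|\nabla\chi\|^2\le C\int_0^\delta\eta'(h)^2\,h\,dh .\tag{7.2}$$

Otherwise, near the origin $\mathbf D=\{t>\varphi(s)\}$, where $\varphi$ is convex, $\varphi(s)>0$ for $s\ne0$, and $\varphi'(s)\to0$ as $s\to0$. Use the bi-Lipschitz coordinates $(s,v)$, $v:=t-\varphi(s)$, and put
$$\chi:=\eta\big(\max\{\varphi(s+v),\varphi(s-v)\}\big).$$
This function equals $1$ outside the triangle $\{\alpha(\delta)\le s-v\le s+v\le\beta(\delta)\}$, which shrinks to the origin as $\delta\to0$. We extend it by $1$ to all of $\mathbf D$. It vanishes near the origin and equals $\eta(t)$ on the boundary, so it is balanced.

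Where the maximum is $\varphi(p)$ with $p:=s+v$, we have $p\ge0$ and $0\le2v\le\ell(\varphi(p))$. This region contributes to $\|\nabla\chi\|^2$ at most
$$C\int_0^{\beta(\delta)}\eta'(\varphi(p))^2\varphi'(p)^2\,\ell(\varphi(p))\,dp=C\int_0^\delta\eta'(h)^2\,\varphi'(\beta(h))\,\ell(h)\,dh .$$
The other region gives the same bound with $|\varphi'(\alpha(h))|$.

For small $h$, these slopes are at most $2\kappa(C(\theta,h))$, and $\ell(h)\le\lambda(C(\theta,h))$. Therefore,

$$\|\nabla\chi\|^2\le C\int_0^\delta\eta'(h)^2\rho(\theta,h)\,dh .\tag{7.3}$$

In both (7.2) and (7.3), the weight is positive and nondecreasing, and its reciprocal is not integrable at $0$. Take $\eta'$ proportional to this reciprocal on $[\varepsilon,\delta]$ and zero elsewhere. For fixed $\delta$, the right side then tends to $0$ as $\varepsilon\to0$. Choosing $\delta_n\to0$, and then $\varepsilon_n$ small enough, gives the required functions $\chi_n$. □
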